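\documentclass{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Cb}{\mathcal C_\beta}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Null-control with non-analytic coefficients]{Null-control of parabolic systems with non-analytic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We prove the interior null-controllability, from space-time sets of positive measure, of strongly parabolic systems with Dirichlet conditions in smooth bounded domains. The coefficients are time-independent and lie in the Denjoy--Carleman class $k!(\log k)^{\beta k}$ with $\beta<1+1/(2^p-2)$, where $p$ bounds the multiplicity of the complex characteristics. For $\beta>1$ this class is not quasi-analytic. In dimensions $n\ge4$ we give counterexamples when $p\ge2$ and $\beta>1+1/(2p-2)$. In those dimensions the critical exponent for double characteristics is therefore $3/2$, and all systems are null-controllable exactly when $\beta\le1$.
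\end{abstract}
\maketitle

\section{Introduction}\label{S:1}
An evolution is null-controllable when a source confined to a given region can bring every initial state to rest. One would like this property to depend as little as possible on the region and on the regularity of the medium. For parabolic systems and higher order equations the region can be any set of positive measure, but the general results require a real-analytic medium. We study how much of that requirement is necessary.

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $C^\infty$ boundary. Let $P=\sum_{|\alpha|\le m}a_\alpha(x)D^\alpha$, $D=-i\partial$, have complex $N\times N$ coefficients and principal symbol $P_m$. We call $P$ \emph{elliptic} if $P_m(x,\xi)$ is invertible for $x\in\overline\Omega$ and $\xi\in\R^n\setminus\{0\}$. It is \emph{strongly elliptic} if $m\ge2$ is even and the Legendre--Hadamard condition
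\[
\re\langle P_m(x,\xi)\eta,\eta\rangle\ge c|\xi|^m|\eta|^2,\qquad x\in\overline\Omega,\ \xi\in\R^n,\ \eta\in\C^N,
\]
holds for some $c>0$. In that case, for a measurable set $G\subset\Omega\times(0,T)$ we consider
\begin{equation}\label{E:system}
\begin{cases}
\partial_tu+Pu=f\chi_G, &\text{in }\Omega\times(0,T),\\
u=\nabla u=\dots=\nabla^{m/2-1}u=0, &\text{on }\partial\Omega\times(0,T),\\
u(0)=u_0, &\text{in }\Omega.
\end{cases}
\end{equation}
We say that \eqref{E:system} is null-controllable if for each $u_0\in L^2(\Omega)$ there is $f$ with $\|f\|_{L^\infty(G)}\le C\|u_0\|_{L^2(\Omega)}$ and $u(T)=0$.

For the heat equation and open control regions, null-controllability comes from Carleman inequalities \cite{LR,FI}. Apraiz and Escauriaza \cite{AE} used instead an estimate of propagation of smallness for analytic functions \cite{V}. This gave them measurable control regions. It also gave them self-adjoint systems and powers of the Laplacian, for which no Carleman inequalities were available. Space-time measurable sets were reached in \cite{AEWZ}, and non-self-adjoint and time-dependent analytic evolutions in \cite{EMZ1,EMZ2}. Analyticity has since been removed for particular operators, such as the Laplace--Beltrami operator \cite{LM,BM} and, with open control regions, the clamped bi-Laplacian \cite{LRR}.

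For general $P$ it cannot simply be dropped, because a smooth elliptic equation may have compactly supported solutions \cite{Pl}. Between the analytic and the smooth categories, Holmgren's uniqueness theorem holds in regular quasi-analytic classes \cite{F,FNRS}. Strong uniqueness holds in some Gevrey classes, under restrictions on the principal symbol \cite{Le,CGT,KNS}. Null-controllability requires more than uniqueness: solutions of frequency $\mu$ must be observable at a cost which the dissipation $e^{-t\mu^m}$ can pay.

We measure regularity in the following scale. For $\beta\ge0$, a smooth function $a$ on an open set is in $\Cb$ if on each compact subset
\begin{equation}\label{E:class}
|\partial^\alpha a|\le A^{|\alpha|+1}\,|\alpha|!\,\big(\log(e+|\alpha|)\big)^{\beta|\alpha|},\qquad\alpha\in\mathbb N^n,
\end{equation}
for some $A>0$. Thus $\mathcal C_0$ is the analytic class. The class $\Cb$ is quasi-analytic when $\beta\le1$ and contains partitions of unity when $\beta>1$. It lies in every Gevrey class of index larger than one.

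We say that an elliptic $P$ has \emph{multiplicity at most} $p$ if there is a scalar homogeneous polynomial $q(x,\xi)$ in $\xi$, with Lipschitz coefficients on $\overline\Omega$ and no real zeros $\xi\ne0$, such that
\begin{itemize}
\item $qP_m^{-1}$ is a polynomial in $\xi$;
\item for $x\in\overline\Omega$ and $\xi,\nu\in\R^n$, $\nu\ne0$, the non-real roots of $\zeta\mapsto q(x,\xi+\zeta\nu)$ have multiplicity at most $p$.
\end{itemize}
With $q=\det P_m$, every elliptic $P$ has multiplicity at most $mN$. If $P$ is strongly elliptic, a homotopy to $|\xi|^mI$ shows that the non-real roots split evenly between the two half-planes. One can then take $p=mN/2$, or $p=m/2$ if $P_m$ is a scalar multiple of the identity. Set
\[
\beta_p=1+\frac1{2^p-2},\qquad\beta_1=+\infty .
\]

\begin{theorem}\label{T:1}
Let $P$ be strongly elliptic, of multiplicity at most $p$, with coefficients in $\Cb$ near $\overline\Omega$ for some $\beta<\beta_p$. Then \eqref{E:system} is null-controllable for every $T>0$ and every $G\subset\Omega\times(0,T)$ of positive measure.

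If $P$ is also self-adjoint, there is $\sigma<1$ such that, for every $\omega\subset\Omega$ of positive measure and all large $\mu$, the sums $u$ of Dirichlet eigenfunctions with eigenvalues at most $\mu^m$ satisfy
\begin{equation}\label{E:spectral}
\|u\|_{L^2(\Omega)}\le\exp\big(\mu\,e^{(\log\mu)^\sigma}\big)\,\|u\|_{L^1(\omega)} .
\end{equation}
\end{theorem}

Since $\beta_p>1$, for each order and size the coefficients may be taken in a class with partitions of unity. Every strongly elliptic system of three-dimensional anisotropic elasticity is covered when $\beta<7/6$. Scalar fourth order equations and second order systems with two unknowns are covered when $\beta<3/2$.

\begin{theorem}\label{T:2}
Let $n\ge4$, $p\ge2$, $\beta>1+1/(2p-2)$, and let $B\subset\Omega$ be a ball. There are a strongly elliptic $12\times12$ system $P$ of order $2p$, with scalar principal symbol and coefficients in $\Cb$ on $\R^n$, and a nonzero $w\in C_0^\infty(B)$, such that $P^*w=0$. If $G$ is disjoint from $B\times(0,T)$, then \eqref{E:system} is neither null-controllable nor approximately controllable.

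For $n\ge4$ and every $\beta>1$ the same conclusions hold for some real self-adjoint strongly elliptic system of second order with coefficients in $\Cb$. Its size depends on $\beta$.
\end{theorem}

When $n\ge4$, the two theorems locate two thresholds. For systems of multiplicity at most two, null-controllability holds if $\beta<3/2$ and can fail if $\beta>3/2$. For all strongly elliptic systems together, and already for the self-adjoint ones of second order, it holds if and only if $\beta\le1$. We do not decide the range $\beta_p\le\beta\le1+1/(2p-2)$, which is a single point for $p=2$. We give no counterexamples for $n=2,3$, and we do not treat boundary controls.

Theorem \ref{T:1} follows from an estimate of propagation of smallness from measurable sets, which takes the place that \cite{V} has in \cite{AE}. Write $\Omega_s=\{x\in\Omega:d(x,\partial\Omega)>s\}$.

\begin{theorem}\label{T:3}
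Let $P$ be elliptic of order $m\ge1$ and multiplicity at most $p$, with coefficients in $\Cb$ near $\overline\Omega$, $\beta<\beta_p$. There is $\sigma\in(0,1)$ for which the following holds with $E=\exp((\log\lambda)^\sigma)$. Let $\omega\subset\Omega$ have positive measure, and let $\lambda\ge\lambda_0$, $1\le\mu\le\lambda/E$ and $E^2/\lambda\le s\le1$. If $u\in C^\infty(\Omega)$ satisfies
\begin{equation}\label{E:hyp}
\|P^ju\|_{L^2(\Omega)}\le\mu^{mj}\ \text{ for }0\le j\le2\lambda,\qquad\|u\|_{L^1(\omega)}\le e^{-\lambda},
\end{equation}
then $\|u\|_{L^2(\Omega_s)}\le e^{-\lambda s/E}$. Here $\lambda_0$ depends only on $P$, $\Omega$ and a lower bound for $|\omega|$.
\end{theorem}

At frequency $k$, a function in $\Cb$ behaves like an analytic function with radius of convergence $\delta=(\log k)^{-\beta}$. A chain of three-ball inequalities at that scale loses a constant factor in the exponent at each of its $1/\delta$ links. For $\beta>1$ this is more than any power of $k$. We show that a layer of thickness $\delta$ costs only a factor $1+O(\delta^\gamma)$, for any $\gamma<1/(2^p-1)$. The proof uses exponential weights on the Gaussian (FBI) transform, as in analytic microlocal analysis \cite{Sj}. It descends through the derivatives of the symbol by a convexity argument, suggested by Tr\`eves' inequality for constant coefficients \cite{Tr}.

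The counterexample follows the classical plan of passing from one exact solution to a faster decaying one \cite{Pl,H75,Al}. Compactly supported cutoffs are too expensive at the scales we need, so we use entire ones.

In section \ref{S:2} we deduce Theorem \ref{T:1} from Theorem \ref{T:3} and prove Theorem \ref{T:2}. Section \ref{S:3} contains the proof of Theorem \ref{T:3}.

\section{Proof of Theorems \ref{T:1} and \ref{T:2}}\label{S:2}
The classes $\Cb$ increase with $\beta$, so we assume $\beta>1$ from now on. They are stable under products, derivatives and analytic changes of variables, with control of the constant in \eqref{E:class}, and they contain cutoff functions \cite[\S\S1.3, 1.4, 8.4]{H}. They also contain the reciprocals of their nonvanishing elements \cite{Ru}. In Theorems \ref{T:1} and \ref{T:3} we multiply the coefficients by a cutoff, so that \eqref{E:class} holds on $\R^n$. Norms of functions without a subscript are $L^2$ norms.

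\begin{proof}[Proof of Theorem \ref{T:1}]
Realize $P$ through its form on $H_0^{m/2}(\Omega)$. Let $\sigma$ be as in Theorem \ref{T:3}, fix $\sigma'\in(\sigma,1)$ and put $\lambda=\mu\exp((\log\mu)^{\sigma'})$. We claim that for large $\mu$ and smooth $u$ in the domain of $P$,
\begin{equation}\label{E:bern}
\|P^ju\|\le\mu^{mj}\|u\|\ \text{ for }j\le2\lambda\quad\Longrightarrow\quad\|u\|\le e^\lambda\|u\|_{L^1(\omega)} .
\end{equation}
Let $\|u\|=1$. G\aa rding's inequality and interpolation give $\|\nabla u\|\le C\mu$. By Hardy's inequality, $\|u\|_{L^2(\Omega\setminus\Omega_s)}\le Cs\mu\le\frac12$ if $s=c/\mu$ with $c$ small. For large $\mu$ we have $\mu\le\lambda/E$ and $\lambda s\ge E^2$. If $\|u\|_{L^1(\omega)}\le e^{-\lambda}$, Theorem \ref{T:3} would give $\|u\|_{L^2(\Omega_s)}\le e^{-E}<\frac12$, which is impossible. This proves \eqref{E:bern}, and hence \eqref{E:spectral} with exponent $\sigma'$.

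The adjoint $P^*$ satisfies the same hypotheses as $P$. By duality and reversal of time, it therefore suffices to prove
\begin{equation}\label{E:obs}
\|v(T)\|\le C\|v\|_{L^1(G)},\qquad v(t)=e^{-tP}v_0,
\end{equation}
for all such $P$ and $G$. After adding a constant to $P$, there is $\phi\in(0,\pi/2)$ such that $e^{-zP}$ is holomorphic and contractive for $|\arg z|\le\phi$.

Suppose that $\|v(\tau)\|\ge e^{-J}\|v_0\|$. In the disc $|z|<\tau\sin\phi$ the function $v(\tau+z)$ is holomorphic and bounded by $e^J\|v(\tau)\|$. Where $|\arg z|\le\phi$ it is bounded by $\|v(\tau)\|$. The two constants theorem in the complementary sector gives
\[
\|v(\tau+z)\|\le e^{CJ(|z|/\tau)^a}\|v(\tau)\|,\qquad a=\frac{\pi}{2(\pi-\phi)}\in(\tfrac12,1).
\]
Cauchy's estimate on $|z|=c\tau(j/J)^{1/a}$ then yields
\[
\|P^jv(\tau)\|\le(CJ^{1/a}/\tau)^j\|v(\tau)\|,\qquad1\le j\le J .
\]
Since $am>1$, we can fix $\varepsilon>0$ and $\theta$ with $(1/a+\varepsilon)/m<\theta<1$. Apply \eqref{E:bern} with $\mu^m=CJ^{1/a+\varepsilon}$. Whether or not our supposition holds, we get
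\begin{equation}\label{E:interp}
\|v(\tau)\|\le e^{J^\theta}\|v(\tau)\|_{L^1(\omega)}+e^{-J}\|v_0\|,\qquad J\ge J_0,\ \tau\ge J^{-\varepsilon},
\end{equation}
where $J_0$ depends on $\omega$ only through a lower bound for $|\omega|$.

We finish with the telescoping argument of \cite{Mi,PW,AEWZ}. The set of times $t$ whose section $G_t$ has measure at least $|G|/(2T)$ has a density point $l\in(0,T)$. Put $l_j=l+2^{-j}$. For large $j$, these times fill at least half of the upper half of $(l_{j+1},l_j)$. At each of them use \eqref{E:interp}, with initial time $l_{j+1}$, $\omega=G_t$ and $J=J_j=2^{(j+2)/\varepsilon}$. Averaging in $t$, and recalling that $\|v(t)\|$ decreases,
\[
\|v(l_j)\|\le e^{2J_j^\theta}\int_{l_{j+1}}^{l_j}\|v(t)\|_{L^1(G_t)}\,dt+e^{-J_j}\|v(l_{j+1})\| .
\]
For large $j$ we have $2J_{j+1}^\theta\le J_j$, so the integral is at least
$e^{-2J_j^\theta}\|v(l_j)\|-e^{-2J_{j+1}^\theta}\|v(l_{j+1})\|$. Summing over all large $j$ gives \eqref{E:obs}.
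\end{proof}

\begin{proof}[Proof of Theorem \ref{T:2}]
\emph{Step 1. Exact solutions.} Let $\T=\R/2\pi\Z$ and $(x,y,t)\in\T^2\times\T\times\R$. Set
\[
\mathcal A=D_y-i\epsilon(\sin y\,D_{x_1}-\cos y\,D_{x_2}),\qquad
L=(D_t^2+D_{x_1}^2+D_{x_2}^2+\mathcal A^2)^p-\epsilon D_t^{2p-1}\mathcal A,
\]
with $\epsilon>0$ fixed so small that $L$ is strongly elliptic. For now let $y$ run over $\R$. If $\xi=k(\cos\vartheta,\sin\vartheta)\in\Z^2$, the function
\[
\exp\Big(i\xi\cdot x+k\big[\epsilon(\cos(y-\vartheta)-1)+i(y-\vartheta)g+(s-1)t\big]\Big)
\]
is an eigenfunction of $\mathcal A$ with eigenvalue $kg$. It is annihilated by $L$ when
$(2s-s^2+g^2)^p=\epsilon(i(1-s))^{2p-1}g$. Near $s=0$ this equation has a holomorphic solution $g(s)=O(s^p)$.

By the hypothesis on $\beta$, there are $a>1>b>0$ with $a<(2p-1)b$ and $a\le\beta(1-b)$. Introduce a variable $z$ by $t=-z^{1-a}$, and put
\[
t_j=-j^{1-a},\quad r_j=(a-1)j^{-a},\quad S_j=j^{-b},\quad K_j=e^{j^{1-b}/(4-4b)},\quad J_j=K_jS_jr_j .
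\]
Choose $d_j\sim(S_jr_j/\epsilon)^{1/2}$ with $\pi/d_j$ an integer. Then
\begin{equation}\label{E:scales}
r_j=o(d_j),\quad d_j=o(S_j),\quad S_j^pd_j=o(S_jr_j),\quad(K_j-K_{j-1})r_j\sim J_j/4,
\end{equation}
and $\log K_j=o(J_j)$. We work with $j\ge j_0$, where $j_0$ is chosen last, and $o(\cdot)$ refers to $j_0\to\infty$. The sequences $r_j,S_j,K_j,J_j,d_j$ \emph{vary slowly}: we may assume that their consecutive ratios lie between $e^{-1/100}$ and $e^{1/100}$.

Define $c_j>0$ by $c_{j_0}=1$ and $h_j(t_j)=h_{j-1}(t_j)$, where
\[
h_j(t)=\log c_j-K_j(t-t_j)-J_j(t-t_j)^2/(4r_j^2).
\]
For bounded real $z-j$, \eqref{E:scales} gives
\begin{equation}\label{E:layers}
h_j-h_{j-1}=\tfrac14J_j\,(z-j)+o(J_j).
\end{equation}

For $\iota=(j,l)$, $l\in\Z$, let $\xi_\iota=k_\iota(\cos\vartheta_\iota,\sin\vartheta_\iota)$ be a point of $\Z^2$ nearest to $K_j(\cos ld_j,\sin ld_j)$, chosen periodically in $l$. Thus $k_\iota=K_j+O(1)$, and we take $\vartheta_\iota=ld_j+O(1/K_j)$. Put $T_j=(t-t_j)/r_j$, $Y_\iota=(y-ld_j)/d_j$ and
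\begin{align*}
M_\iota&=c_j\exp\Big(i\xi_\iota\cdot x+k_\iota\big[\epsilon(\cos(y-\vartheta_\iota)-1)-(t-t_j)\big]\Big),\\
F_\iota&=\int_{-100i}^{100i}\exp\Big(J_j\zeta^2+k_\iota S_j\zeta(t-t_j)+ik_\iota(y-\vartheta_\iota)g(S_j\zeta)\Big)\,d\zeta .
\end{align*}
Then $u_\iota=M_\iota F_\iota$ is entire and $Lu_\iota=0$.

By \eqref{E:scales}, the exponent in $F_\iota$ is $J_j\big(\zeta^2+\zeta T_j+o(1+|T_j|+|Y_\iota|)\big)$, uniformly for $|\zeta|\le200$. For complex $|T_j|,|Y_\iota|\le10$ it has a nondegenerate critical point $\zeta_0=-T_j/2+o(1)$. Move the contour to the segment $\zeta_0+i[-100,100]$. The two connecting segments give exponentially smaller contributions, and Laplace's method shows that on this bidisc
\begin{equation}\label{E:saddle}
F_\iota\ne0,\qquad\log|F_\iota|=-\tfrac14J_j\re T_j^2+o(J_j).
\end{equation}
Let $\widetilde F_\iota$ be the Taylor polynomial of $1/F_\iota$ in $(T_j,Y_\iota)$, of degree a large fixed multiple of $J_j$. Cauchy's estimates give
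\begin{equation}\label{E:inverse}
\begin{gathered}
|F_\iota\widetilde F_\iota-1|\le e^{-J_j}\quad\text{if }|T_j|,|Y_\iota|\le5,\\
|F_\iota|+|\widetilde F_\iota|\le e^{CJ_j(1+|T_j|+|Y_\iota|)}\quad\text{everywhere}.
\end{gathered}
\end{equation}
The entire function $v_\iota=\widetilde F_\iota/M_\iota$ will serve as a substitute for $1/u_\iota$.

\emph{Step 2. Comparison of sizes.} Consider the rectangles
\[
R_\iota=\{j\le z\le j+1,\ |Y_\iota|\le\tfrac12\},\qquad R_\iota^*=\{j-1\le z\le j+2,\ |Y_\iota|\le1\}.
\]
Distances to them are measured in the maximum norm of $(z,Y_\iota)$. Fix a real point $X_0$ over $R_{\iota_0}$, where $\iota_0=(j_*,l_*)$ and $j_*\ge j_0+10$. Let $z_0$ and $Y^0_\iota$ be the values of $z$ and $Y_\iota$ at $X_0$, and write $J=J_{j_*}$, $K=K_{j_*}$, $r=r_{j_*}$. Let $\mathcal P$ be the complex polydisc in $(x,y,t)$ with center $X_0$ and radius $\varrho r$, where $0<\varrho\le\eta<\frac14$ are to be chosen. Put
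\[
\Delta_\iota=Je^{|j-j_*|/2}+J_j(Y^0_\iota)^2,\qquad\text{so that}\quad\sum_\iota e^{-\Delta_\iota}\le Ce^{-J}.
\]
On $\mathcal P$ we have the crude bound
\begin{equation}\label{E:crude}
|\partial^\alpha u_\iota|/|M_{\iota_0}|+|v_\iota M_{\iota_0}|\le e^{C_1\Delta_\iota},\qquad|\alpha|\le2p .
\end{equation}
Indeed, the affine functions $\log c_j-K_j(t-t_j)$ with consecutive indices differ by $O(J_j(1+|T_j|))$. The cosine term in $M_\iota$ is $O(J_j(1+|Y_\iota|^2))$, and
\[
|\xi_\iota-\xi_{\iota_0}|\le|K_j-K|+K_j(d_j|Y_\iota^0|+d_{j_*})+2 .
\]
Slow variation gives $|T_j|\le Ce^{|j-j_*|/10}$ and $|Y_\iota-Y^0_\iota|\le o(1)e^{|j-j_*|/100}$. Derivatives cost powers of $K_j$. These facts, \eqref{E:scales} and \eqref{E:inverse} give \eqref{E:crude}.

There is a better bound if $X_0$ is within $\eta$ of both $\partial R_\iota^*$ and $R_{\iota'}$, where $\iota'=(j',l')$. In that case $|\xi_\iota-\xi_{\iota'}|r\le CJ$, and \eqref{E:saddle} and \eqref{E:inverse} give on $\mathcal P$
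\[
\log|v_{\iota'}\partial^\alpha u_\iota|\le(h_j-h_{j'})(X_0)-\tfrac12J(Y^0_\iota)^2+\tfrac12J(Y^0_{\iota'})^2+C\eta J+o(J).
\]
We estimate the right side up to errors $C\eta J+o(J)$. The third term is at most $J/8$. By \eqref{E:layers} the first is at most $0$, and it is at most $-J/4$ near the sides $z=j-1$ and $z=j+2$ of $R_\iota^*$. Near the other two sides the second term is $-J/2$. Hence we can fix $\eta$ so that, for such $\iota$ and $\iota'$,
\begin{equation}\label{E:fine}
|v_{\iota'}\partial^\alpha u_\iota|\le e^{-J/10}\quad\text{on }\mathcal P,\qquad|\alpha|\le2p .
\end{equation}

\emph{Step 3. Entire cutoffs.} For a large constant $A$, let $H_j(z)$ and $G_j(Y)$ be the entire functions which increase from $0$ to $1$ along $\R$ and have derivatives proportional to
\[
e^{-AJ_j(\cosh(z-j)-1)}\qquad\text{and}\qquad e^{-AJ_jY^2},
\]
respectively. The indicator functions of $R_\iota^*$ and $R_\iota$ are approximated by
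\begin{align*}
\chi_\iota&=\big(H_{j-1}(z)-H_{j+2}(z)\big)\big(G_j(Y_\iota+1)-G_j(Y_\iota-1)\big),\\
\theta_\iota&=\big(H_j(z)-H_{j+1}(z)\big)\big(G_j(Y_\iota+\tfrac12)-G_j(Y_\iota-\tfrac12)\big),
\end{align*}
and $\sum_\iota\theta_\iota=H_{j_0}$. Integrate $H_j'$ and $G_j'$ along horizontal half-lines. On the polydisc with twice the radius of $\mathcal P$, and for real $s$, this gives
\begin{align*}
\log|H_j(z)-\mathbf 1_{z_0>j}|&\le-\tfrac12AJ_j(\cosh(z_0-j)-1)+(CA\varrho+o(1))J_j,\\
\log|G_j(Y_\iota-s)-\mathbf 1_{Y^0_\iota>s}|&\le-\tfrac12AJ_j(Y^0_\iota-s)^2+o(1)Je^{|j-j_*|/4}.
\end{align*}
Choose $\varrho$ small in terms of $A$ and $\eta$. By Cauchy's estimates, derivatives of order at most $2p$ cost $e^{o(J)}$ on $\mathcal P$. Also, $J_j(\cosh(z_0-j)-1)\ge c(\eta)Je^{|j-j_*|/2}$ when $|z_0-j|\ge\eta$. Thus the following bounds hold on $\mathcal P$ for the functions named and for their derivatives of order at most $2p$, with $c>0$ independent of $A$.
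\begin{itemize}
\item[(a)] $\chi_\iota$ and $\theta_\iota$ are bounded by $e^{J/50}$.
\item[(b)] $\chi_\iota$ is bounded by $e^{-cA\Delta_\iota}$ if $X_0$ is at distance at least $\eta$ from $R_\iota^*$. The same holds for $\theta_\iota$ and $R_\iota$.
\item[(c)] $\chi_\iota-1$ is bounded by $e^{-cA\Delta_\iota}$ if $X_0$ is over $R^*_\iota$, at distance at least $\eta$ from $\partial R_\iota^*$.
\end{itemize}
When (b) does not apply, $\Delta_\iota\le CJ$, and this happens for a bounded number of indices. We fix $A$ so large that (b) and (c) outweigh \eqref{E:crude} in all the sums below.

\emph{Step 4. The potential.} Label the standard basis of $\C^6$ by $(j\bmod3,\ l\bmod2)$, and let $\mathbf e_\iota$ be the vector attached to $\iota$. Define a column and a row,
\[
u=\sum_\iota\chi_\iota u_\iota\,\mathbf e_\iota,\qquad v=\sum_\iota\theta_\iota v_\iota\,\mathbf e_\iota^{\mathsf T}.
\]
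The series converge uniformly on each $\mathcal P$. Their sums are $2\pi$-periodic in $y$, because $2\pi/d_j$ is even.

If $\iota\ne\iota'$ and $\mathbf e_\iota=\mathbf e_{\iota'}$, then $R_\iota^*$ and $R_{\iota'}$ are at distance at least $\frac12$, so (b) applies to $\chi_\iota$ or to $\theta_{\iota'}$. Hence, on $\mathcal P$,
\[
vu=H_{j_0}+\sum_\iota\theta_\iota(\chi_\iota F_\iota\widetilde F_\iota-1)+O(e^{-J})=1+O(e^{-J/2}).
\]
In the last sum we used (a), (c) and \eqref{E:inverse} when $X_0$ is within $\eta$ of $R_\iota$, and (b) otherwise.

The entries of the matrix $(Lu)v$ are sums of terms $\theta_{\iota'}v_{\iota'}[L,\chi_\iota]u_\iota$. By (b) and (c), the terms not covered by \eqref{E:fine} add up to $O(e^{-J})$. Each of the others is $O(e^{2J/50-J/10})$. Therefore
\[
V=-\frac{(Lu)\,v}{vu}
\]
is holomorphic on $\mathcal P$, $|V|\le e^{-J/20}\le e^{-\sqrt K}$ there, and $(L+V)u=0$.

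Since $a\le\beta(1-b)$, we have $1/r\le C(\log K)^\beta$, and so
\[
|\partial^\alpha V(X_0)|\le|\alpha|!\,(C\log K)^{\beta|\alpha|}e^{-\sqrt K}.
\]
If $|\alpha|\ge K^{1/4}$, then $\log K\le4\log|\alpha|$. Otherwise $(C\log K)^{\beta|\alpha|}\le e^{\sqrt K/2}$. Thus $V$, extended by zero to $t\ge0$, is smooth and belongs to $\Cb$.

Within distance $1/K$ of $X_0$ we have $|u|\le c_{j_*}e^{CJ}$, while $\log c_{j_*}\le-Kr/2$ and $J=o(Kr)$. So $u$ also extends smoothly by zero. For some $t_*>0$ we now have a solution of $(L+V)u=0$ on $\T^3\times(-3t_*,\infty)$. It vanishes for $t\ge0$. For $t<0$ it is analytic, and it has no zeros because $vu\ne0$.

\emph{Step 5. Compact support.} Let $u^+=\chi(t)u(\cdot,t-2t_*)$, where $\chi\in\Cb$ is $0$ for $t\le-t_*/2$ and $1$ for $t\ge0$. Let $V^+\in\Cb$ agree with $V(\cdot,t-2t_*)$ for $t\ge-t_*/2$. The operator $L$ is invariant under $(x_2,y,t)\mapsto(-x_2,-y,-t)$. Let $u^-$ and $V^-$ be the images of $u^+$ and $V^+$ under this map.

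The function $w=(u^+,u^-)$ is nonzero exactly for $|t|<2t_*$, and it is in $\Cb$ there. The error $f=(L+V^+\oplus V^-)w$ is in $\Cb$ and is supported in $|t|\le t_*/2$. Hence
\[
(L+W)w=0,\qquad W=V^+\oplus V^--f\,w^*/|w|^2\in\Cb .
\]
If $n>4$, add $n-4$ periodic variables and include their $D^2$ in the first bracket of $L$.

The torus $\T^{n-1}$ embeds in $B$ as an analytic hypersurface of revolution. A tubular neighborhood identifies $\T^{n-1}\times(-3t_*,3t_*)$ analytically with an open subset of $B$. Take $\varphi\in\Cb$ with compact support in that subset, $0\le\varphi\le1$, and $\varphi=1$ near the support of $w$. Define $P$ by
\[
P^*=\varphi\,(L+W)+(1-\varphi)(-\triangle)^p .
\]
It has the required properties. If $G$ misses $B\times(0,T)$, the scalar product of a solution of \eqref{E:system} with $w$ is constant in time. This rules out both kinds of controllability.

Finally, given $\beta>1$, take $p$ large and put $w_\alpha=\partial^\alpha w$ for $|\alpha|<2p$. These functions solve a first order system $Q(w_\alpha)=0$. It consists of the equation $P^*w=0$ and of
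\[
\partial_iw_\alpha=w_{\alpha+e_i}\ \ (|\alpha|\le2p-2),\qquad\partial_iw_{\alpha+e_j}=\partial_jw_{\alpha+e_i}\ \ (|\alpha|=2p-2).
\]
A vector in the kernel of its principal symbol at a real $\xi\ne0$ has components $0$ for $|\alpha|\le2p-2$ and $\xi^\alpha c$ for $|\alpha|=2p-1$, with $P_{2p}(x,\xi)^*c=0$. So the symbol is injective, and $Q^*Q$ is self-adjoint and strongly elliptic. Separating real and imaginary parts gives the second order system.
\end{proof}

\section{Proof of Theorem \ref{T:3}}\label{S:3}
We prove three lemmas before the proof of Theorem \ref{T:3}. Since $\beta<\beta_p$, we can fix $\gamma,\varepsilon>0$ with
\begin{equation}\label{E:gamma}
(2^p-1)\gamma<1,\qquad(\beta+\varepsilon)(1+\varepsilon-\gamma)<1 .
\end{equation}
In the first two lemmas $U$ is a finite list of smooth $\C^N$-valued functions, $P$ acts on each of them, and $S$ is a constant matrix acting on the list. No constant depends on the length of the list.

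By a \emph{chart} we mean a one-to-one real map $x=x_0+R\,\Gamma(y,t)$, $(y,t)\in B_4\subset\R^{n-1}\times\R$, with $0<R\le1$ and $\Gamma(0)=0$. We require $\Gamma$ to be holomorphic in the complex ball of radius $5$, with a fixed bound there for $|\Gamma|+|(d\Gamma)^{-1}|$. In a chart we still write $P$ for $R^mP$, and $q$ for the transformed polynomial. The bounds \eqref{E:class}, the ellipticity constants and the Lipschitz bounds of $q$ are uniform over all charts.

The first lemma says that the logarithm of a solution cannot be too concave in the direction in which it decays.

\begin{lemma}\label{L:1}
There is $\delta_0>0$ with the following property. Let $k\ge3$ and
\[
0<\delta\le\delta_0(\log k)^{-\beta},\qquad k\delta^2\ge\log k,\qquad\|S\|\le\delta k^m .
\]
Put $\kappa=\delta^\gamma$, $Z=\{|y|<1,\ |t|<\delta\}$ and $\Theta=k(t+\kappa t^2/\delta-\delta|y|^2)$. If, in a chart which maps $2Z$ into $\Omega$,
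\[
\|e^\Theta U\|_{L^2(2Z)}\le1,\qquad\|e^\Theta(P-S)U\|_{L^2(2Z)}\le e^{-k\delta},
\]
then $\|U\|_{L^2(B_{1/k})}\le e^{-k\delta^2}$.
\end{lemma}

\begin{proof}
Assume that the conclusion fails. Note that $k$, $1/\kappa$ and $\kappa/\delta$ are large when $\delta_0$ is small.

\emph{Step 1. Passage to phase space.} Let $\chi$ be a cutoff adapted to $Z$ and equal to $1$ on $\frac12Z$. Put
\[
\varphi=k(t-2\delta|y|^2),\quad V=\chi e^\varphi U,\quad V_\alpha=(D/k)^\alpha V,\quad\mathbf V=(V_\alpha)_{|\alpha|\le m},
\]
and $g=k^{-m}e^\varphi(P-S)(\chi U)$. Summing interior elliptic estimates over balls of radius $1/k$ gives
\[
\|e^\Theta(D/k)^\alpha U\|_{L^2(Z)}\le C\ \ (|\alpha|\le m),\qquad\|\mathbf V\|\le C(\|V\|+\|g\|).
\]
We have $\varphi-\Theta=-k(\kappa t^2/\delta+\delta|y|^2)$, which is at most $-\kappa k\delta/4$ outside $\frac12Z$. Therefore
\begin{equation}\label{E:Vg}
\|e^{\tau kt}\mathbf V\|\le Ce^{k\delta\tau^2/\kappa}\ \ (\tau\in\R),\qquad\|e^{\tau kt}g\|\le Ce^{-\kappa k\delta/8}\ \ (|\tau|\le\kappa/8).
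\end{equation}
By assumption $\|V\|\ge ce^{-k\delta^2}\ge\|g\|$, so $\|\mathbf V\|\le C\|V\|$.

For $X=(y,\xi)\in\R^{2n-2}$ define
\begin{gather*}
\mathcal Tv(X,t)=\int e^{-k|y'-y|^2/2-ik\xi\cdot y'}v(y',t)\,dy',\\
[v]_{\tau,X}=\|e^{\tau kt}\mathcal Tv(X,t)\|_{L^2(dt)},\qquad\Phi(\tau,X)=\frac1{k\delta}\log[\mathbf V]_{\tau,X}.
\end{gather*}
By H\"older's inequality $\Phi$ is convex in $\tau$. It tends to $-\infty$ as $|X|\to\infty$, and \eqref{E:Vg} gives
\begin{equation}\label{E:upper}
\Phi(\tau,X)\le\tau^2/\kappa+\delta .
\end{equation}
Plancherel's theorem shows that $\int[V]_{0,X}^2\,dX=c_nk^{-3(n-1)/2}\|V\|^2$. Together with $\|\mathbf V\|\le C\|V\|$, it also shows that $\int|X|^2[V]_{0,X}^2\,dX\le C\int[V]_{0,X}^2\,dX$. Hence there is a point $\bar X$ with
\begin{equation}\label{E:lower}
|\bar X|\le C,\qquad\Phi(0,\bar X)\ge-C\delta .
\end{equation}

\emph{Step 2. Weighted maxima are almost characteristic.} Put $d(X)=\min(|X|,1)$. Let $W$ be the sum of $d(\cdot-\bar X)$ and at most $p$ other translates of $d$. Suppose that $|\tau|\le\kappa/8$, and that $\Phi(\tau,\cdot)-W$ attains at $X_*=(y_*,\xi_*)$ a maximum which is at least $-\kappa/10$. We claim that $|X_*|\le C$, $|y_*|\le2$, and
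\begin{equation}\label{E:char}
|q(X_*,s+i(1+\tau))|\le C\delta\quad\text{for some real }s,\ |s|\le C_2 .
\end{equation}
Here $q(X,\zeta)$ is the value of $q$ at the point $(y,0)$ and the covector $(\xi,\zeta)$.

By \eqref{E:upper}, $d(X_*-\bar X)<1$, so $X_*$ is bounded. The number $F=[\mathbf V]_{\tau,X_*}$ is at least $e^{-\kappa k\delta/10}$. This forces $|y_*|\le2$, since otherwise the Gaussian is at most $e^{-k/2}$ on $Z$. It also gives $[g]_{\tau,X_*}\le\delta F$, by \eqref{E:Vg}. By maximality, each $v=V_\alpha$ satisfies
\begin{equation}\label{E:major}
[v]_{\tau,X}\le CF\,e^{(p+1)k\delta\,d(X-X_*)}\quad\text{for all }X .
\end{equation}
We need two consequences of \eqref{E:major} for functions $v$ supported in $Z$.

First, \eqref{E:major} persists, with a larger $C$, when $v$ is multiplied by a function $b(y,t)$ which satisfies \eqref{E:class} in $y$, uniformly for $|y|<2$ and $|t|<\delta$. Cut $b$ off in $y$ within $\Cb$. Integrating by parts an optimal number of times, its Fourier transform in $y$ obeys
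\[
\sup_t|\hat b(\eta,t)|\le C\exp\big(-c|\eta|/\log^\beta(e+|\eta|)\big).
\]
Now $\mathcal T(bv)(y,\xi,t)=(2\pi)^{1-n}\int\hat b(\eta,t)\,\mathcal Tv(y,\xi-\eta/k,t)\,d\eta$, and $d$ is subadditive. Since $\delta\le\delta_0(\log k)^{-\beta}$,
\[
\int\sup_t|\hat b(\eta,t)|\,e^{(p+1)\delta\min(|\eta|,k)}\,d\eta\le C .
\]
The assertion follows from Minkowski's inequality.

Second, \eqref{E:major} implies
\begin{equation}\label{E:moment}
[(y-y_*)_j\,v]_{\tau,X_*}\le C\delta F,\qquad j=1,\dots,n-1 .
\end{equation}
Indeed, $H(w)=e^{\tau kt}\mathcal T(e^{kw(y-y_*)_j}v)(X_*,t)$ is an entire function of $w\in\C$ with values in $L^2(dt)$. Its norm is $e^{k(\re w)^2/2}[v]_{\tau,X}$, where $X=X_*+(e_j\re w,-e_j\im w)$. On $|w|=1/(k\delta)$ this is at most $CF$, because $k\delta^2\ge1$. Cauchy's estimate for $H'(0)$ is \eqref{E:moment}.

Expanding $e^\varphi Pe^{-\varphi}$ and freezing its coefficients at $(y_*,0)$, we get
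\[
g=P_m(y_*,0;D_y/k,D_t/k+i)V-k^{-m}SV+\sum_{|\alpha|\le m}\Big(\delta b_\alpha+\sum_j(y-y_*)_j\,b_{\alpha j}\Big)V_\alpha ,
\]
with matrices $b_\alpha$, $b_{\alpha j}$ of the kind just considered. Here we used $|t|\le\delta$ and $1/k\le\delta$. Integration by parts gives
\[
\mathcal T(k^{-1}D_{y_j}v)(X_*,t)=\xi_{*,j}\,\mathcal Tv(X_*,t)-i\,\mathcal T((y-y_*)_jv)(X_*,t).
\]
So at $X_*$ we may replace $D_y/k$ by $\xi_*$, with errors $O(\delta F)$. Let $h(s)$ be the Fourier transform of $e^{\tau kt}\mathcal TV(X_*,t)$ at frequency $ks$, normalized to preserve the $L^2$ norm. We obtain
\[
\|P_m(y_*,0;\xi_*,s+i(1+\tau))h(s)\|\le C\delta F,\qquad F\le C\|(1+|s|)^mh(s)\|+C\delta F .
\]
Thus for some real $s$ the least singular value of $P_m(y_*,0;\xi_*,s+i(1+\tau))$ is at most $C\delta(1+|s|)^m$. Ellipticity forces $|s|\le C_2$. The polynomial $qP_m^{-1}$ is bounded on bounded sets, and \eqref{E:char} follows.

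\emph{Step 3. Descent through the derivatives of $q$.} On the bounded set of $X$ allowed by Step 2, and for $|\tau|\le\frac12$, put
\[
Q_l(\tau,X)=\min_{s\in[-C_2,C_2]}\ \max_{0\le r\le l}\,|\partial_\zeta^rq(X,s+i(1+\tau))| .
\]
These functions are uniformly Lipschitz. By the multiplicity hypothesis and compactness, $Q_p\ge\epsilon_0$ for a uniform $\epsilon_0\in(0,1]$. Let $\ell$ be the degree of $q$. With a small constant $c_0$, chosen before $\delta_0$, set
\[
h_j=c_0\kappa\epsilon_j,\qquad\epsilon_{j+1}=\frac{\epsilon_jh_j}{8\ell^2},\qquad K_j=\frac{20\cdot9^j}\kappa .
\]
Write $\Delta_h\Psi(\tau)=\Psi(\tau+h)+\Psi(\tau-h)-2\Psi(\tau)$. For convex $\Psi$ this equals $\int(h-|s-\tau|)_+\,\Psi''(ds)$.

For $j=0,\dots,p$ we construct weights $W_j$, with the associated convex functions
\[
\Psi_j(\tau)=\max_X\big(\Phi(\tau,X)-W_j(X)\big),
\]
and numbers $\tau_j$ with maximizers $X_j$ for $\Psi_j(\tau_j)$, such that
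\begin{equation}\label{E:induct}
Q_{p-j}(\tau_j,X_j)\ge\epsilon_j,\qquad\Delta_{3h_j}\Psi_j(\tau_j)\le K_jh_j^2 .
\end{equation}
Start with $W_0=d(\cdot-\bar X)$ and $\tau_0=0$. Then \eqref{E:induct} follows from \eqref{E:upper} and \eqref{E:lower}, because $\kappa/\delta$ is large.

Given the data for some $j<p$, let $W_{j+1}=W_j+d(\cdot-X_j)$ and $I_j=[\tau_j-3h_j,\tau_j+3h_j]$. We have $\Psi_{j+1}\le\Psi_j$, with equality at $\tau_j$. Convexity gives $\Psi_{j+1}(\tau_j+s)\ge2\Psi_j(\tau_j)-\Psi_j(\tau_j-s)$. Therefore
\begin{equation}\label{E:gap}
0\le\Psi_j-\Psi_{j+1}\le K_jh_j^2\ \text{ on }I_j,\qquad\Delta_{3h_j}\Psi_{j+1}(\tau_j)\le K_jh_j^2 .
\end{equation}
Any maximizer $X$ for $\Psi_{j+1}(\tau)$, $\tau\in I_j$, has $d(X-X_j)\le\Psi_j(\tau)-\Psi_{j+1}(\tau)$. Thus
\begin{equation}\label{E:move}
|X-X_j|\le K_jh_j^2=20\cdot9^jc_0\,\epsilon_jh_j .
\end{equation}

Let $|\tau-\tau_j|\le h_j$, so that $Q_{p-j}(\tau,X_j)\ge\epsilon_j/2$. Call $\tau$ \emph{bad} if $Q_{p-j-1}(\tau,X_j)<2\epsilon_{j+1}$. In that case the polynomial $f=\partial_\zeta^{p-j-1}q(X_j,\cdot)$ has $|f|<2\epsilon_{j+1}$ and $|f'|\ge\epsilon_j/2$ at some point with imaginary part $1+\tau$. It then has a root within $\ell|f/f'|\le h_j/(2\ell)$ of that point. Hence the bad $\tau$ have measure at most $h_j$, and the remaining ones have measure at least $h_j$. Since $3h_{j+1}\le h_j$, \eqref{E:gap} gives
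\[
\int_{\tau_j-h_j}^{\tau_j+h_j}\Delta_{3h_{j+1}}\Psi_{j+1}\,d\tau\le9h_{j+1}^2\,\Psi_{j+1}''([\tau_j-2h_j,\tau_j+2h_j])\le K_{j+1}h_{j+1}^2\,h_j .
\]
So there is $\tau_{j+1}$, not bad, for which the second inequality in \eqref{E:induct} holds. If $c_0$ is small, \eqref{E:move} and the Lipschitz bound on $Q_{p-j-1}$ give the first one. This completes the construction.

The intervals $I_j$ are nested and lie in $[-\kappa/8,\kappa/8]$. On $I_0$ we have $\Psi_0(\tau)\ge2\Psi_0(0)-\Psi_0(-\tau)\ge-Cc_0^2\kappa$. By \eqref{E:gap}, $\Psi_p(\tau_p)\ge-Cc_0^2\kappa\ge-\kappa/10$. Step 2 now applies at $(\tau_p,X_p)$ and gives $\epsilon_p\le Q_0(\tau_p,X_p)\le C\delta$. But $\epsilon_p=c\kappa^{2^p-1}=c\,\delta^{(2^p-1)\gamma}$, with $c>0$ independent of $\delta$. By \eqref{E:gamma}, this is impossible when $\delta_0$ is small.
\end{proof}

\begin{lemma}\label{L:2}
There is $\sigma_1\in(0,1)$ for which the following holds with $E_1=\exp((\log\lambda)^{\sigma_1})$. Let $B\Subset\Omega$ be a ball, $\lambda\ge\lambda_1(B)$, $E_1^2/\lambda\le s\le1$ and $\|S\|\le(\lambda/E_1)^m$. If
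\[
\|U\|_{L^2(\Omega)}\le1,\qquad\|(P-S)U\|_{L^2(\Omega)}\le e^{-\lambda},\qquad\|U\|_{L^2(B)}\le e^{-\lambda},
\]
then $\|U\|_{L^2(\Omega_s)}\le e^{-\lambda s/E_1}$.

The statement with $s=1$ remains true when $B$, $\Omega_s$, $\Omega$ are replaced by concentric balls in $\Omega$ of radii $r$, $2r$, $3r$, $r\le1$. In that case $\lambda_1$ does not depend on the balls.
\end{lemma}

\begin{proof}
There is $\psi\in C^\infty(\R^n)$ with $0<\psi\le1$ in $\Omega$, $\psi=0$ on $\partial\Omega$, and $\nabla\psi\ne0$ on $\overline\Omega\setminus\frac12B$; see \cite{FI} and \cite[Lemma 2.68]{Co}. Take $s_0=cs$, with $c$ so small that $\psi\ge3s_0$ on $\Omega_s$. Put
\[
\delta=(\log\lambda)^{-\beta-\varepsilon},\qquad\kappa=\delta^\gamma,\qquad\rho(a)=\min(\delta^{1+\varepsilon},a/20),
\]
and define $f$ on $[s_0,\infty)$ by
\[
f(s_0)=0,\qquad f'(s_0)=\lambda E_1^{-1/2},\qquad f''=16\kappa f'/\rho .
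\]
By \eqref{E:gamma}, there is $\sigma_0\in(0,1)$ with
\[
\log\frac{f'(1)}{f'(s_0)}\le C\big(\delta^{\gamma-1-\varepsilon}+\delta^\gamma\log\lambda\big)\le C(\log\lambda)^{\sigma_0}.
\]
Fix $\sigma_1\in(\sigma_0,1)$. Then $f'\le\lambda E_1^{-1/3}$ on $[s_0,1]$ for large $\lambda$.

Let $M$ be the maximum of $e^{f(\psi(x))}\|U\|_{L^2(B(x,1/\lambda))}$ over $\{x\in\Omega:\psi\ge s_0\}$, and let it be attained at $x_0$. We claim that $M\le e^{f(2s_0)}$. If not, then $M>1$ and $a=\psi(x_0)>2s_0$. Also $x_0\notin\frac12B$, since $f(1)\le\lambda/2$.

Write $\rho=\rho(a)$, $R=\rho/\delta\le\delta^\varepsilon$ and $k=Rf'(a)$. Let $Ry$ be the projection of $x-x_0$ on $\nabla\psi(x_0)^\perp$. Let $Rt$ be the Taylor polynomial of $\psi-a$ at $x_0$, of a fixed degree larger than $2/\varepsilon$. For large $\lambda$, the inverse function theorem shows that $(y,t)$ are the coordinates of a chart, with uniform bounds. In it,
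\[
\psi=a+Rt+O\big(R\delta^2(|y|^2+t^2)\big).
\]
On $3Z$ we thus have $|\psi-a|\le4\rho\le a/5$. In particular the chart maps $3Z$ into $\Omega$. On $[a-4\rho,a+4\rho]$ we have $f'=(1+O(\kappa))f'(a)$ and $f''\ge12\kappa f'(a)/\rho$. By Taylor's formula, on $3Z$,
\[
f(\psi)-f(a)\ge kt+3\kappa kt^2/\delta-Ck\delta^2(|y|^2+t^2)\ge\Theta .
\]

The parameters meet the requirements of Lemma \ref{L:1}, because
\[
k\le\lambda,\qquad k\delta^2\ge c\,\delta^{2+\varepsilon}s\lambda E_1^{-1/2}\ge E_1,\qquad\|R^mS\|\le E_1^{-m/2}k^m\le\delta k^m .
\]
The function $f(\psi)$ varies by at most $1$ on the balls of radius $1/\lambda$ which meet the image of $2Z$. So over that image
\[
\|e^{f(\psi)}U\|\le C\lambda^{n/2}M,\qquad\|e^{f(\psi)}(P-S)U\|\le e^{-\lambda/2}\le Me^{-k\delta}.
\]
The image of $B_{1/k}$ contains $B(x_0,1/\lambda)$, and the Jacobian of the chart is comparable to the constant $R^n$. Lemma \ref{L:1}, applied to a multiple of $U$, gives $M\le C\lambda^{n/2}e^{-E_1}M$. This is absurd for large $\lambda$, and the claim follows.

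Covering $\Omega_s$ by balls of radius $1/\lambda$, we conclude that
\[
\|U\|_{L^2(\Omega_s)}\le C\lambda^{n/2}e^{f(2s_0)-f(3s_0)}\le C\lambda^{n/2}e^{-cs\lambda E_1^{-1/2}}\le e^{-\lambda s/E_1}.
\]
For the last assertion, dilate the three balls to $B_1$, $B_2$, $B_3$ and repeat the proof. A chart composed with this dilation is again a chart, so the constants are uniform.
\end{proof}

\begin{lemma}\label{L:3}
Let $B$ be a ball with $20B\subset\Omega$, let $|\omega\cap B|\ge c_*>0$, and let $u\in C^\infty(\Omega)$ satisfy \eqref{E:hyp} with $1\le\mu\le\lambda$. For large $\lambda$ there are $x_0\in2B$ and $r_0=c(\log\lambda)^{-\beta}$ such that
\[
\|P^ju\|_{L^2(B(x_0,r_0))}\le e^{-c'\lambda},\qquad0\le j\le\lambda/\log^2\lambda .
\]
The constants depend on $\omega$ only through $c_*$.
\end{lemma}

\begin{proof}
Let $r=c_1(\log\lambda)^{-\beta}$, $r_0=\epsilon r$ and $J=\lfloor\epsilon'\lambda\rfloor$, with small constants $c_1,\epsilon,\epsilon'$. By Fubini's theorem there is $x_0\in2B$ such that $\omega$ occupies at least the fraction $c_*/|2B|$ of $B(x_0,r_0)$. Let $P_r$ be $r^mP$ written in the variable $(x-x_0)/r$. If $c_1$ is small, its coefficients satisfy $|\partial^\alpha a|\le C|\alpha|!$ for $|\alpha|\le\lambda$. The functions $u_l=r^{n/2}\mu^{-ml}(P^lu)(x_0+r\,\cdot)$, $l\le2\lambda$, have norm at most $1$ on $B_1$. They solve $P_ru_l=(r\mu)^mu_{l+1}$, and $r\mu\le J$.

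As in the theorem on elliptic iterates \cite{KN}, there is $M$, independent of $\epsilon$ and $\epsilon'$, with
\begin{equation}\label{E:iter}
\|\partial^\alpha u_l\|_{L^2(B_{1-j/(2J)})}\le(MJ)^j,\qquad|\alpha|=j,\ \ l+j\le J .
\end{equation}
To see this, use the interior estimate
\[
\|\partial^{\nu}v\|_{L^2(B_{a-1/(2J)})}\le CJ^{|\nu|}\big(J^{-m}\|P_rv\|_{L^2(B_a)}+\|v\|_{L^2(B_a)}\big),\qquad|\nu|\le m .
\]
For $j\le m$ take $v=u_l$. For $j>m$ take for $v$ a derivative of $u_l$ of order $j-m$, and argue by induction on $j$. Leibniz's rule bounds the left side of \eqref{E:iter} by $C\sum_{i\ge1}J^i(MJ)^{j-i}$, which is at most $(MJ)^j$ when $M$ is large.

Let $\Pi$ be the Taylor polynomial of $u_0$ at $0$, of degree $J-n-1$. By \eqref{E:iter} and Sobolev's inequality,
\begin{equation}\label{E:taylor}
\sup_{B_\epsilon}|\partial^\alpha(u_0-\Pi)|\le(J/\epsilon)^{|\alpha|+n}(C\epsilon)^J,\qquad|\alpha|\le J/2 .
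\end{equation}
The Remez inequality \cite{BG} bounds the supremum on a ball of a polynomial of degree at most $J$ by $C^J$ times the mean of its modulus on any subset of given relative measure. Here $C$ depends only on that relative measure and on $n$. Thus
\[
\sup_{B_\epsilon}|\Pi|\le C^J\big(r_0^{-n}e^{-\lambda}+(J/\epsilon)^n(C\epsilon)^J\big)\le e^{-2J},
\]
if $\epsilon$ and $\epsilon'$ are small and $\lambda$ is large. By Markov's inequality each derivative of $\Pi$ costs at most $CJ^2/\epsilon$. With \eqref{E:taylor}, this gives $|\partial^\alpha u_0|\le\lambda^{C|\alpha|}e^{-J}$ on $B_\epsilon$ for $|\alpha|\le J/2$. For $j\le\lambda/\log^2\lambda$, the operator $P_r^j$ has order $mj\le J/2$ and coefficients bounded by $\lambda^{Cj}$. Since $\lambda^{Cj}\le e^{C\lambda/\log\lambda}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:3}]
Given a lower bound for $|\omega|$, there are $c_*>0$ and finitely many balls $B$, of radius less than $\frac13$ and with $20B\subset\Omega$, one of which satisfies $|\omega\cap B|\ge c_*$. Consider the list
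\[
U=\big(2^{-j-1}\mu^{-mj}P^ju\big)_{0\le j<\lfloor2\lambda\rfloor},
\]
and let $S$ be $2\mu^m$ times the shift of its entries. Only the last entry of $(P-S)U$ is nonzero. By \eqref{E:hyp},
\[
\|U\|_{L^2(\Omega)}\le1,\qquad\|(P-S)U\|_{L^2(\Omega)}\le\mu^m2^{-\lfloor2\lambda\rfloor}\le e^{-\lambda}.
\]
Lemma \ref{L:3} and the factors $2^{-j-1}$ give $\|U\|_{L^2(B(x_0,r_0))}\le\exp(-\lambda/\log^3\lambda)$.

Fix $\sigma\in(\sigma_1,1)$. Apply the second part of Lemma \ref{L:2} to the balls $B(x_0,2^ir_0)$ successively, until they contain $B$. This takes $O(\log\log\lambda)$ steps, and each step divides the exponent by at most $E_1(\lambda)$. For large $\lambda$ the exponent stays above $\lambda'=\lambda E^{-1/4}$. The condition on $S$ therefore holds throughout, since $\mu\le\lambda/E$. We arrive at $\|U\|_{L^2(B)}\le e^{-\lambda'}$. As $\lambda's\ge E^{7/4}\ge E_1^2$, the first part of Lemma \ref{L:2} applies with $\lambda'$, and
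\[
\|u\|_{L^2(\Omega_s)}\le2e^{-\lambda's/E_1}\le e^{-\lambda s/E}.\qedhere
\]
\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{T:3}, a solution of $Pu=0$ in $\Omega$ which vanishes on a set of positive measure vanishes identically: apply the theorem in smooth subdomains and let $\lambda\to\infty$. The same is true if $u$ vanishes to infinite order at one point $x_0$, because then $\Pi=0$ in the proof of Lemma \ref{L:3}. By Theorem \ref{T:2}, when $n\ge4$ the exponent $\beta_2=3/2$ cannot be increased in these statements or in Theorem \ref{T:3}.
\end{remark}

\end{document}
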